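# One Instrument Generically Identifies the Causal Effects in a Two-Connected Equilibrium Network with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Units that influence one another until they reach equilibrium often also share hidden causes. We study chain graph models of such networks, with interval-valued units and unknown pairwise interactions. One unit is unconfounded and receives a continuous scalar instrument. A hidden variable of any dimension and distribution may act on a downstream outcome and, through bounded main effects, on all the other units. For Baire-generic interactions, we give a cut-node criterion that is necessary and sufficient for the effect of a treatment set to be identified under every such confounder. In a two-connected network, the observational distribution then determines all interventional distributions, all interactions, and the joint law of the hidden main effects. Identification holds against all competing models of this form, generic or not.

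**Key words:** Causal Inference, Chain Graphs, Confounding, Instrumental Variables, Peer Effects

## 1. Introduction

Chain graphs (Frydenberg, 1990) describe systems in which some variables settle into a joint equilibrium. Lauritzen and Richardson (2002) interpret each chain component as a Gibbs sampler, in which an intervention holds some coordinates fixed. If all causes are observed, then all causal effects are identified.

Teh, Sadeghi and Soo (2026) add confounding to this picture using anterial graphs, and select adjustment sets among the recorded variables. Their Example 1 shows that their bidirected edges cannot in general be read as hidden parents of the units in equilibrium. The complete identification algorithm of Sherman and Shpitser (2018) also excludes such parents. Yet these parents cause the best-known difficulty with network data, which is that mutual influence can be imitated by correlated hidden traits (Manski, 1993; Shalizi and Thomas, 2011).

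Instruments are the usual remedy when adjustment fails. In a directed acyclic graph (DAG), an instrument generally gives only bounds (Balke and Pearl, 1997). Point identification needs more, such as an additive outcome error (Newey and Powell, 2003), a scalar monotone treatment error with large support (Imbens and Newey, 2009), or proxies for the confounder (Miao et al., 2018). For networks, Bramoullé et al. (2009) identify peer effects in linear models with exogenous covariates at every unit.

We show that equilibrium itself supplies the missing structure. Consider a network of interval-valued units with pairwise interactions, in which one unconfounded unit receives a continuous instrument. Hidden traits, dependent in any way, may affect the outcome and shift the bounded main effects of every other unit. If the network is two-connected, then for generic interactions **this one instrument identifies the effect of every set of units**, on the other units and on the outcome. The network may be arbitrarily large and the instrument arbitrarily weak. No additivity, monotonicity or homogeneity is imposed on the outcome. For a general connected network, we determine exactly which treatment sets have this property.

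The proof constructs a hidden adjustment variable: the equilibrium distribution of the instrumented unit given the confounder. We first recover its joint law with the data by extracting moments from derivatives, as Fox et al. (2012) do for the random coefficients logit model. We then show that it is a balancing score (Rosenbaum and Rubin, 1983), working outwards one node at a time. This step resembles boundary reconstruction for electrical and quantum networks (Curtis and Morrow, 2000; Burgarth and Maruyama, 2009). Finally, we show that any competing model inherits the genericity that this reconstruction needs.

Section 2 gives the background, Section 3 introduces the model and the genericity condition, and Section 4 contains the identification results. Section 5 discusses what remains open. Proofs are in the appendix.

## 2. Background

### 2.1. Graphs and Equilibrium Interventions

Let $\mathcal G$ be a connected undirected graph on a finite set $V$ with $|V|\ge2$, and let $\mathrm{ne}(i)$ be the set of neighbours of $i$. We write $\mathcal G-M$ for the graph left after deleting the nodes in $M$. A node $a$ is a *cut node* if $\mathcal G-a$ is disconnected, and $\mathcal G$ is *two-connected* if it has no cut node. An edge is a *bridge* if deleting it disconnects $\mathcal G$. For a density $\pi$ of $X_V$, we write $\pi^M$ for the marginal density of $X_M$.

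A chain component with parents $z$ has a positive equilibrium density $J(x_V\mid z)$. Holding $X_C$ at $x_C$ in the Gibbs sampler gives the new equilibrium $J(x_{V\setminus C}\mid x_C,z)$ (Lauritzen and Richardson, 2002). Here $z$ includes the hidden parents, so an intervention differs from conditioning in the observed distribution.

### 2.2. Holomorphic Functions

Let $\mathcal T$ be the space of continuous real functions on $[0,1]$ that vanish at $0$, with the supremum norm. For a finite set $Q$, a *holomorphic function on* $\mathcal T^Q$ means a complex Fréchet differentiable function on an open subset of its complexification. We use the following standard facts (Mujica, 1986; Dieudonné, 1960).

- Near any point, such a function is the sum of a Taylor series of continuous homogeneous polynomials. On a connected domain, it vanishes identically if it vanishes on a real ball.
- A uniformly bounded sequence of such functions on a ball has a subsequence converging to a holomorphic function, uniformly on compact sets (Montel's theorem).
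- A holomorphic map between Banach spaces with invertible derivative has a holomorphic local inverse.

## 3. Equilibrium Networks with Hidden Confounding

Fix $\mathcal G$, an *instrumented node* $r\in V$, and a set $H\subseteq V\setminus\{r\}$ of *confounded nodes*. The case $H=V\setminus\{r\}$ is allowed.

**Definition 1** (Confounded equilibrium model). A model on $(\mathcal G,r,H)$ consists of the following.

1. An instrument $W$ with support $[0,1]$, and an independent hidden variable $U$ with values in any measurable space.
2. Continuous *interactions* $\phi_{ij}(x_i,x_j)=\phi_{ji}(x_j,x_i)$, one for each edge, and $\phi_0(w,x_r)$. Each is defined on $[0,1]^2$ and vanishes when either argument is $0$.
3. *Main effects* $\theta=(\theta_i)_{i\in V}\in\mathcal T^V$, given by a bounded measurable function of $U$. For $i\notin H$, the function $\theta_i$ is not random.
4. A probability kernel $g(\cdot\mid x,U)$ on a Euclidean space, weakly continuous in $x$.

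For $x\in[0,1]^V$, define the densities
$$
\pi_\theta(x)\propto\exp\Big(\sum_{i}\theta_i(x_i)+\sum_{i-j}\phi_{ij}(x_i,x_j)\Big),\qquad J(x\mid w,U)\propto\pi_\theta(x)\,e^{\phi_0(w,x_r)}. \tag{1}
$$
The units are $X\sim J(\cdot\mid W,U)$ and the outcome is $Y\sim g(\cdot\mid X,U)$.

The observational distribution $P$ is the law of $(W,X,Y)$. The interventional distribution $P^{\mathrm{do}(x_C)}$ is their law when $X_C=x_C$ and $X_{V\setminus C}\sim J(\cdot\mid x_C,W,U)$.

**Definition 2** (Identification). The effect of $C\subseteq V$ is *identified at* a model if every model on $(\mathcal G,r,H)$ with the same $P$ has the same $P^{\mathrm{do}(x_C)}$ for all $x_C$.

**Remark 1.** Definition 1 corresponds to the chain graph with component $\mathcal G$, the arrow $W\to r$, arrows $U\to U_i\to i$ for $i\in H$, and arrows from $U$ and every unit into $Y$. Each confounded unit has its own hidden parent $U_i$, and these parents may be dependent in any way. If $\mathcal G$ has no triangles, the pairwise form (1) follows from the chain graph factorisation. Vanishing at $0$ is only a normalisation, and the bound on $\theta$ need not be known.

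Unlike Teh et al. (2026), we run the Gibbs sampler at a fixed value of the confounder. We also allow a treatment to be confounded with its own descendant, which an anterial graph does not. ◊

The following binary example shows why an undirected edge helps.

**Example 1** (Exponentially narrow bounds). Consider $W\to r-a\to Y$, where $U$ affects $a$ and $Y$, the units are binary, and $Y\in[0,1]$. Summing over $x_r$ shows that the odds of $X_a=1$ given $(w,U)$ are $t_w\lambda_U$. The factor
$$
t_w=\frac{P(X_r=0\mid X_a=0,w)}{P(X_r=0\mid X_a=1,w)}
$$
is observable.

Take $w_1,\dots,w_k$ giving distinct values $t_1,\dots,t_k$. Put $p_j=t_j\lambda_U/(1+t_j\lambda_U)$ and $c_j=\prod_{l\ne j}t_j/(t_j-t_l)$. Partial fractions give $\prod_j(1-p_j)=1-\sum_jc_jp_j$. Hence
$$
0\le \mathbb E[Y\mid \mathrm{do}(X_a=1)]-\sum_jc_j\,\mathbb E[YX_a\mid w_j]\le 1-\sum_jc_j\,\mathbb E[X_a\mid w_j]=\mathbb E\prod_j(1-p_j).
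$$
The elementary instrumental bound from $w_j$ alone has width $\mathbb E(1-p_j)$. Here $k$ values act like $k$ independent chances of treatment, however close together they are. If the $p_j$ are bounded away from $0$, the width decays exponentially in $k$.

### 3.1. Rich interactions

As a node moves through its values, it applies a curve of main effects to its neighbours:
$$
\gamma_i(t)=\big(\phi_{ij}(t,\cdot)\big)_{j\in \mathrm{ne}(i)}\in\mathcal T^{\mathrm{ne}(i)},\qquad \gamma_0(t)=\phi_0(t,\cdot)\in\mathcal T .
$$
These curves are continuous and start at the origin.

**Definition 3** (Rich interactions). A curve $\gamma$ starting at the origin is *determining* if every function $F$ holomorphic near the origin, with $F(\gamma(t))=0$ for all small $t\ge0$, vanishes near the origin. The interactions $\phi$ are *rich* if $\gamma_0$ and all the $\gamma_i$ are determining.

This condition involves neither the confounder nor the outcome.

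**Theorem 1** (Richness is generic).

1. For each $0\le k\le\infty$, the rich interactions contain a dense $G_\delta$ subset of the space of interactions of class $C^k$.
2. Add independent Brownian sheets, multiplied by any $\delta>0$, to any Lipschitz interactions. The resulting interactions are almost surely rich.

**Remark 2.** Richness plays the role that completeness plays for nonparametric instruments, where genericity has also been studied (Andrews, 2017). It is preserved when interactions are multiplied by non-zero constants. It is a real restriction: real-analytic interactions, including bilinear ones, are never rich. ◊

## 4. Identification from One Instrument

**Definition 4** (Shielded node). A node $v$ is *shielded* if there is $a\in H\setminus\{v\}$ such that the component of $v$ in $\mathcal G-a$ contains a confounded node and does not contain $r$.

Algorithm 1 finds the unshielded nodes, in the order in which our proof reaches them.

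> **Algorithm 1** (Propagating the instrument)
>
> **Input:** $(\mathcal G,r,H)$. **Output:** a set $M^*\subseteq V$.
>
> Start with $M=\{r\}$. For an edge $h-j$ with $h\in M$ and $j\notin M$, let $B$ be the component of $j$ in $\mathcal G-M$. Add $j$ to $M$ if
>
> 1. $h\notin H$, or
> 2. $B$ has a neighbour in $M\setminus\{h\}$, or
> 3. $B\cap H=\emptyset$.
>
> When no node can be added, return $M^*=M$.

At termination, each component of $\mathcal G-M^*$ meets $H$ and has exactly one neighbour, which is confounded. Its nodes are therefore shielded. Conversely, no rule can add the first node of a component of the kind in Definition 4. Thus $M^*$ is exactly the set of unshielded nodes.

Define the *equilibrium score* $S=\pi_\theta^{\,r}$. It is the distribution of $X_r$ given $U$ and $W=0$, so it is a hidden random probability measure on $[0,1]$.

**Theorem 2** (Complete criterion for rich interactions). Let $\phi$ be rich and let $C\subseteq V$.

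1. If no node of $C$ is shielded, then the effect of $C$ is identified at every model with interactions $\phi$. The joint law of $(S,W,X,Y)$ is also identified, and for bounded continuous $f$,
$$
\int \mathbb E^{\mathrm{do}(x_C)}\big[f(W,X,Y)\big]\,dx_C=\mathbb E\left[\frac{f(W,X,Y)}{p(X_C\mid S,W)}\right]. \tag{2}
$$
2. If some node of $C$ is shielded, then two models with interactions $\phi$, and with binary $U$ and $Y$, have the same $P$ and different $P^{\mathrm{do}(x_C)}$ for some $x_C$.

Formula (2) is ordinary inverse probability weighting. The value of $S$ is never recovered for an individual observation, but its joint law with the data is enough.

**Corollary 3** (Two-connected networks). Suppose that $\phi$ is rich and no confounded node is a cut node, as happens when $\mathcal G$ is two-connected. Then the effect of every $C\subseteq V$ is identified. Every model with the same $P$ also has the same interactions and the same joint law of $(\theta_i)_{i\in V}$.

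**Example 2.** Take the cycle $r-1-2-3-r$ together with the edge $3-4$, and let $H=\{1,2,3,4\}$. Algorithm 1 adds $1$ and $3$ by Rule 1, and then $2$ by Rule 2. So the effect of node $2$ is identified for rich interactions. This holds although every path from $r$ to $2$ passes through a confounded node that directly affects $Y$.

Node $4$ is shielded by node $3$. After adding the edge $1-4$, all effects are identified for rich interactions. An extra edge can therefore help.

**Remark 3** (The result fails for DAGs). Orient $\mathcal G$ acyclically, and take any positive continuous kernels that do not involve $U$, with $Y$ an independent fair coin. Let $k$ be the kernel of some $i\in H$. Now let $U$ be a fair sign and replace $k$ by $k_U=k+U\epsilon(x_i-\tfrac12)$. Set $P(Y=1\mid x,U)=\tfrac12+U\epsilon/k_U$, for small $\epsilon>0$. The observational distribution is unchanged, but the effect of $V$ on $Y$ changes. No genericity condition on the kernels can prevent this. ◊

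The counterexample in Theorem 2 uses the outcome. The next result shows that connectivity also matters for the effects of the units on each other.

**Proposition 4** (Bridges). Let $\phi$ be rich, and let $a-b$ be a bridge with $a,b\in H$ and with $a$ on the side of $r$. At some model with interactions $\phi$, the law of $(W,X_a)$ under $\mathrm{do}(x_b)$ is not identified.

Since Definition 2 places no richness condition on competing models, an estimator does not have to enforce one. Fix the law of $W$ and let $Y\in[0,1]$. Let $\mathcal K_L$ consist of the models whose interactions, main effects and maps $x\mapsto g(\cdot\mid x,U)$ are all $L$-Lipschitz, the last in the Wasserstein distance.

**Corollary 5** (Consistency). Suppose that the true model lies in $\mathcal K_L$, its interactions are rich, and no node of $C$ is shielded. Given $n$ independent copies of $(W,X,Y)$, choose a model in $\mathcal K_L$ that minimises the Wasserstein distance from its observational law to the empirical law. Almost surely, its interventional distributions converge weakly to $P^{\mathrm{do}(x_C)}$ for every $x_C$.

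## 5. Conclusion and Future Work

In a pairwise equilibrium network with rich interactions, the information supplied by one instrumented, unconfounded unit spreads until it meets a confounded cut node. In the absence of such nodes, influence can be separated completely from hidden main effects, however these are correlated.

The argument uses analytic continuation, so estimation may be severely ill-posed, and we claim no rate in Corollary 5. Apart from Example 1, we do not treat discrete units. Higher-order interactions, and confounders that alter the interactions, also remain to be studied. When only effects within the network are wanted, Corollary 3 gives a sufficient condition and Proposition 4 a necessary one, and we do not know the exact criterion.

## A. Appendix and Proofs

### A.1. Proof of Theorem 1

There are finitely many curves, so it suffices to treat one of them, say $\gamma$ with values in $\mathcal T^Q$. Let $\mathcal D\subset\mathcal T^Q$ be a countable dense set of tuples of polynomials.

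*Density.* Polynomial interactions are dense in class $C^k$. Take one, with curve $\gamma^\circ$. Let $(\xi_n)$ list each element of $\mathcal D$ infinitely often. Put $t_n=2^{-n}$, and let $\chi_n$ be smooth functions with disjoint supports in $(0,1)$ and $\chi_n(t_n)=1$. Perturb the interactions so that
$$
\gamma(t)=\gamma^\circ(t)+\sum_{n\ge1}\epsilon_n\chi_n(t)\,\xi_n,\qquad 0<\epsilon_n\le t_n^{\,n}.
$$
For small enough $\epsilon_n$, the perturbation is smooth and arbitrarily small in $C^\infty$.

Let $F\not\equiv0$ be holomorphic near the origin. Its lowest non-zero Taylor term is non-zero at some $\xi\in\mathcal D$. So $F(\gamma^\circ(t)+s\xi)$ is a non-zero holomorphic function near $(0,0)\in\mathbb C^2$. It has the form
$$
s^d\big(t^e(\kappa+O(t))+O(s)\big),\qquad\kappa\ne0 .
$$
This is non-zero at $(t_n,\epsilon_n)$ for all large $n$. Taking $n$ with $\xi_n=\xi$ gives $F(\gamma(t_n))\neq0$ infinitely often. Thus $\gamma$ is determining.

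*Baire category.* Fix a rational $\delta>0$, an integer $n\ge1$, and $z\in\mathcal D$ with $\|z\|<\delta$. Let $\mathcal B$ be the set of interactions for which $\|\gamma\|\le\delta/2$ on $[0,1/n]$ and some $F$, holomorphic on the ball of radius $\delta$, satisfies
$$
|F|\le1,\qquad |F(z)|\ge1/n,\qquad F\circ\gamma=0\ \text{ on }[0,1/n].
$$
By Montel's theorem, $\mathcal B$ is closed. It contains no interactions with $\gamma$ determining, so it is nowhere dense. These countably many sets cover all interactions with $\gamma$ not determining. The Baire category theorem gives Item 1.

*Brownian sheets.* Let $\beta(t)\in\mathcal T^Q$ be the tuple of sections of the sheets at $t$. The sequence $\beta(t_n)/\sqrt{t_n}$ is a stationary ergodic Gaussian autoregression. Its marginal law is product Wiener measure, which has full support. The Lipschitz part of $\gamma(t_n)$ is $O(t_n)$. So almost surely every $\xi\in\mathcal T^Q$ is a subsequential limit of $\gamma(t_n)/\sqrt{t_n}$.

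Suppose that $F\circ\gamma$ vanishes near $0$ and $F$ has lowest non-zero Taylor term $F_d$. Dividing by $t_n^{d/2}$ and passing to the limit gives $F_d(\xi)=0$ for all $\xi$, a contradiction. This proves Item 2. ∎

### A.2. Recovering the law of the score

For a measure $S$, write $S(v)=\int v\,dS$.

**Proposition 6.** If $\gamma_0$ is determining, then every model with the same $P$ has the same $\phi_0$ and the same law of $(S,W,X,Y)$.

*Proof.* The density $p(x\mid w)$ is positive and continuous, and $W$ has full support. So $P$ determines this density everywhere. Since $r\notin H$, the factors of (1) that involve $x_r$ do not depend on $U$. Setting the other coordinates to $0$ gives
$$
e^{\phi_0(w,x_r)}=\frac{p(x_r,0\mid w)\,p(0,0\mid0)}{p(0,0\mid w)\,p(x_r,0\mid 0)} .
$$
Thus the two models share $\phi_0$.

Write $\mathbb E_w$ for expectation given $W=w$. By (1), the law of $(S,X,Y)$ at $w$ has density
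$$
e^{\phi_0(w,X_r)}\big/S\big(e^{\gamma_0(w)}\big) \tag{3}
$$
with respect to its law at $0$. For bounded measurable $f$, the function
$$
F(z)=\mathbb E_0\big[f(X,Y)/S(e^z)\big]
$$
is holomorphic near the origin of $\mathcal T$. By (3),
$$
F(\gamma_0(w))=\mathbb E_w\big[f(X,Y)\,e^{-\phi_0(w,X_r)}\big].
$$
This is continuous in $w$ and is determined by $P$. Since $\gamma_0$ is determining, the two models have the same $F$ near the origin.

Take $z=\log(1-sv)$, with $v\in\mathcal T$ and $s$ small. Then
$$
F(z)=\sum_{n\ge0}s^n\,\mathbb E_0\big[f(X,Y)\,S(v)^n\big].
$$
By polarisation, the models agree on $\mathbb E_0[f(X,Y)S(v_1)\cdots S(v_n)]$ for all $v_1,\dots,v_n\in\mathcal T$. The functions $S\mapsto S(v)$ separate the points of the compact space of probability measures on $[0,1]$. By the Stone–Weierstrass theorem, the laws of $(S,X,Y)$ agree at $w=0$. By (3), they agree at every $w$. ∎

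### A.3. Reconstructing the equilibrium from the score

Fix $h\in M\subsetneq V$. Put $R=V\setminus M$ and $Q=\mathrm{ne}(h)\cap R$, and suppose that $Q\ne\emptyset$. Write $x_M=(t,m)$, where $t=x_h$. Define
$$
\gamma(t)=(\phi_{hl}(t,\cdot))_{l\in Q},\qquad \zeta_z(x_R)=\sum_{l\in Q}z_l(x_l),
$$
$$
\nu_{\theta,m}(x_R)=\pi_\theta(x_R\mid 0,m),\qquad\Lambda_{\theta,m}(z)=\int e^{\zeta_z}\,\nu_{\theta,m}\,dx_R .
$$
The function $\Lambda_{\theta,m}$ is entire. From (1),
$$
\pi_\theta(x_R\mid t,m)=\frac{e^{\zeta_{\gamma(t)}(x_R)}\,\nu_{\theta,m}(x_R)}{\Lambda_{\theta,m}(\gamma(t))}, \tag{4}
$$
$$
\frac{\pi^M_\theta(t,m)}{\pi^M_\theta(0,m)}=\exp\Big(\theta_h(t)+\sum_{l\in\mathrm{ne}(h)\cap M}\phi_{hl}(t,m_l)\Big)\,\Lambda_{\theta,m}(\gamma(t)). \tag{5}
$$
A coordinate projection of a determining curve is determining, so $\gamma$ is determining when $\phi$ is rich. We will repeatedly use the following consequence: *an identity between entire functions that holds along a determining curve holds everywhere.*

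**Lemma 7** (Dependence never cancels). Let $\phi$ be rich and let $\theta\in\mathcal T^V$ be arbitrary. Suppose that $h\in M$ is joined to $j\notin M$ by a path whose only node in $M$ is $h$. For every $m$, the law of $X_j$ given $X_M=(t,m)$ under $\pi_\theta$ is not constant in $t$.

*Proof.* We use induction on the length of the path, over all choices of $M$ and $h$. Suppose that the law is constant in $t$. By (4), for every continuous $f$, the identity
$$
\int f(x_j)\,e^{\zeta_z}\,\nu_{\theta,m}\,dx_R=\Lambda_{\theta,m}(z)\int f(x_j)\,\nu_{\theta,m}\,dx_R
$$
holds along $\gamma$, and hence for all $z$.

Let $l\in Q$ be the second node of the path. Reweighting $\nu_{\theta,m}$ by any positive continuous function of $x_l$ then leaves the law of $X_j$ unchanged. This is impossible if $l=j$. If $l\neq j$, it makes $X_j$ and $X_l$ independent given $X_M=(0,m)$. The densities are positive and continuous, so the law of $X_j$ given $X_{M\cup l}$ is constant in $x_l$ at this value of $x_M$. This contradicts the induction hypothesis for $M\cup l$ and the shorter path from $l$. ∎

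**Lemma 8** (Adding one node). Suppose only that $\gamma$ is determining and that $\pi^M_\theta=\pi^M_{\theta'}$. Fix $j\in Q$ and $t\in[0,1]$. Let $L_m$ and $L'_m$ be the laws of $X_j$ given $X_M=(t,m)$ under $\pi_\theta$ and $\pi_{\theta'}$. If $\theta_h=\theta'_h$, or if $L_m$ is not constant in $m$, then $L_m=L'_m$ for all $m$.

*Proof.* By (5),
$$
e^{\theta_h(t')}\Lambda_{\theta,m}(\gamma(t'))=e^{\theta'_h(t')}\Lambda_{\theta',m}(\gamma(t'))\quad\text{for all }t',m. \tag{6}
$$
For $f\in\mathcal T$ and small real $s$, let $z_s$ be $\gamma(t)$ with $\log(1+sf)$ added to its $j$th coordinate. By (4),
$$
\Lambda_{\theta,m}(z_s)=\Lambda_{\theta,m}(\gamma(t))\,\big(1+sL_m(f)\big), \tag{7}
$$
and likewise for $\theta'$.

If $\theta_h=\theta_h'$, then (6) gives $\Lambda_{\theta,m}=\Lambda_{\theta',m}$ everywhere. Hence $L_m=L'_m$ by (7).

In general, (6) shows that for any $m$ and $\bar m$, the identity
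$$
\Lambda_{\theta,m}\,\Lambda_{\theta',\bar m}=\Lambda_{\theta',m}\,\Lambda_{\theta,\bar m}
$$
holds along $\gamma$, and hence everywhere. By (7),
$$
\big(1+sL_m(f)\big)\big(1+sL'_{\bar m}(f)\big)=\big(1+sL'_m(f)\big)\big(1+sL_{\bar m}(f)\big).
$$
Comparing coefficients shows that $L_m(f)$ equals $L'_m(f)$ or $L_{\bar m}(f)$, for each $f\in\mathcal T$. A vector space is not the union of two proper subspaces. So $L_m=L'_m$ or $L_m=L_{\bar m}$. If $L_m$ is not constant in $m$, then for each $m$ we can choose $\bar m$ to exclude the second alternative. ∎

We now compare two mixtures. Let $\phi$ be rich, and let $\tilde\phi$ be arbitrary interactions, with densities $\tilde\pi_\theta$ and curve $\tilde\gamma$. Let $\mu$ and $\tilde\mu$ be probability measures with bounded support in $\mathcal T^V$. Suppose that under each of them $\theta_i$ is constant for $i\notin H$, and that
$$
\int\pi_\theta\,\mu(d\theta)=\int\tilde\pi_\theta\,\tilde\mu(d\theta)=:p. \tag{8}
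$$
Call $M$ *rigid* if $\pi^M_\theta=p^M$ throughout the support of $\mu$ and $\tilde\pi_\theta^M=p^M$ throughout the support of $\tilde\mu$.

**Lemma 9** (Competing models inherit genericity). If $M$ is rigid, then $\tilde\gamma$ is determining.

*Proof.* Fix $m=0$ and drop it from the notation. For $z$ near the origin of $\mathcal T^Q$, let $\Gamma(z)$ be the tuple of one-node marginals, indexed by $l\in Q$, of the density
$$
\int\frac{e^{\zeta_z}\,\nu_\theta}{\Lambda_\theta(z)}\,\mu(d\theta).
$$
The densities $\nu_\theta$ are uniformly bounded above and away from zero. So $\Gamma$ is a holomorphic map into the affine space of tuples of continuous functions with integral one.

Its derivative at the origin, extended to all of $C[0,1]^Q$, is
$$
(Tz)_l(x_l)=\int\nu^{\,l}_\theta(x_l)\,\Big(\mathbb E_{\nu_\theta}[\zeta_z\mid x_l]-\mathbb E_{\nu_\theta}[\zeta_z]\Big)\,\mu(d\theta).
$$
This is multiplication of $z_l$ by a positive continuous function, plus integral operators with continuous kernels. Hence $T$ is an invertible operator plus a compact one, and is Fredholm of index zero. Moreover,
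$$
\sum_{l\in Q}\int z_l\,(Tz)_l\,dx_l=\int\operatorname{Var}_{\nu_\theta}(\zeta_z)\,\mu(d\theta).
$$
The kernel of $T$ therefore consists exactly of the tuples of constants, and has dimension $|Q|$. Its range lies in the space of tuples with integral zero, which has codimension $|Q|$, and so equals that space.

The space $\mathcal T^Q$ is a complement of the kernel. Thus $T$ restricts to an isomorphism from $\mathcal T^Q$ onto the range, and $\Gamma$ has a holomorphic local inverse. The same argument applies to the map $\tilde\Gamma$ built from $\tilde\phi$ and $\tilde\mu$.

Since $M$ is rigid, conditioning on $X_M$ in (8) changes neither mixing measure. By (4),
$$
\Gamma(\gamma(t))=\big(p(x_l\mid X_M=(t,0))\big)_{l\in Q}=\tilde\Gamma(\tilde\gamma(t)).
$$
So $\tilde\gamma(t)=\tilde\Gamma^{-1}(\Gamma(\gamma(t)))$ for small $t$. The map $\tilde\Gamma^{-1}\circ\Gamma$ fixes the origin and is biholomorphic near it. Such a map takes determining curves to determining curves. ∎

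**Proposition 10** (Rigidity). If $\{r\}$ is rigid, then so is $M^*$.

*Proof.* Suppose that $M$ is rigid and that Algorithm 1 adds $j$ through the edge $h-j$. We show that, within each mixture, the conditional law of $X_j$ given $X_M$ is the same throughout the support. By (8), this makes $M\cup j$ rigid.

*Rule 1.* Here $\theta_h$ is constant on each support. Lemma 8 applies to the first mixture by richness, and to the second by Lemma 9.

*Rule 2.* Fix $t$. Some node of $M\setminus\{h\}$ is joined to $j$ by a path through $B$. By Lemma 7 applied to that node, $\pi_\theta(x_j\mid t,m)$ is not constant in $m$, for any $\theta$. Lemma 8 then shows that it is the same for all $\theta$ in the support of $\mu$. It therefore equals $p(x_j\mid t,m)$, which is thus not constant in $m$.

Rigidity of $M$ also gives
$$
p(x_j\mid t,m)=\int\tilde\pi_\theta(x_j\mid t,m)\,\tilde\mu(d\theta).
$$
So $\tilde\pi_\theta(x_j\mid t,m)$ is not constant in $m$ for at least one $\theta$ in the support of $\tilde\mu$. By Lemmas 9 and 8, every other point of that support has the same conditional laws at this $t$. Since $t$ was arbitrary, the claim follows.

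*Rule 3.* The conditional law involves no main effects other than those in $B$, and these are constant on each support. ∎

### A.4. Proof of Theorem 2

*Item 1.* Take a model with interactions $\phi$, and any other model with the same $P$. By Proposition 6, they have the same law of $(S,W,X,Y)$. Let $\mu_s$ and $\tilde\mu_s$ be their conditional laws of $\theta$ given $S=s$. These exist because $\mathcal T^V$ is Polish.

The two sides of (8), with these mixing measures, are continuous densities of $X$ given $S=s$ and $W=0$. So (8) holds for almost every $s$. For almost every $s$, each mixing measure is also supported on the closed set where the marginal at $r$ is $s$. Hence $\{r\}$ is rigid, and so is $M^*$ by Proposition 10.

In both models, therefore, the marginal of the equilibrium on $M^*$ at $W=0$ is almost surely a function of $S$. Since $C\cup\{r\}\subseteq M^*$, it follows from (1) that $J^C(x_C\mid w,U)$ depends on $U$ only through $S$. Thus it equals $p(x_C\mid S,w)$.

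By the definition of an intervention,
$$
\int\mathbb E^{\mathrm{do}(x_C)}[f(W,X,Y)]\,dx_C=\mathbb E\left[\frac{f(W,X,Y)}{J^C(X_C\mid W,U)}\right].
$$
So (2) holds in both models, with the same right-hand side. Multiplying $f$ by arbitrary continuous functions of $x_C$ shows that the models agree on $\mathbb E^{\mathrm{do}(x_C)}[f]$ for almost every $x_C$. By continuity, they agree for every $x_C$.

*Item 2.* Let $v\in C$ be shielded by $a$. Let $B$ be its component in $\mathcal G-a$, and choose $b\in B\cap H$. Let $U$ be uniform on $\{0,1\}$. We choose main effects $\theta^0$ and $\theta^1$ that differ only at $a$ and $b$, and write $\pi_u=\pi_{\theta^u}$.

Let $\kappa_u(x_B\mid x_a)$ be the conditional density of $X_B$ given $X_a$. It does not involve $\theta_a$. We can choose $\theta_b^1$ so that $X_v$ has different laws under $\kappa_0(\cdot\mid0)$ and $\kappa_1(\cdot\mid0)$. This is clear if $v=b$. If it were impossible for $v\ne b$, then $X_v$ and $X_b$ would be independent given $X_a=0$. That contradicts Lemma 7 with $M=\{a,b\}$ and $h=b$.

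Let $n_u(x_a)$ be the normalising constant of $\kappa_u$, scaled so that $n_u(0)=1$. Set
$$
\theta^u_a(x_a)=-\lambda x_a-\log n_u(x_a).
$$
Then
$$
\pi_u(x)=\rho(x_{V\setminus B})\,\kappa_u(x_B\mid x_a), \tag{9}
$$
where $\rho$ does not depend on $u$. As $\lambda\to\infty$, the marginal $\rho^a$ concentrates at $0$. For large $\lambda$, we therefore have $\pi_0^v\ne\pi_1^v$, and hence $\pi_0^C\ne\pi_1^C$. Since $r\notin B$, the ratio $J(x\mid w,u)/\pi_u(x)$ does not depend on $u$.

In the first model, let $Y$ be an independent fair coin. In the second, for small $\epsilon>0$, let
$$
P(Y=1\mid x,u)=\frac12+\frac{(-1)^u\epsilon}{\pi_u(x)} .
$$
The perturbation cancels when multiplied by $J(x\mid w,u)$ and averaged over $u$. So the models have the same $P$. At $W=0$, their probabilities of $Y=1$ under $\mathrm{do}(x_C)$ differ by
$$
\frac\epsilon2\left(\frac1{\pi_0^C(x_C)}-\frac1{\pi_1^C(x_C)}\right).
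$$
This is non-zero for some $x_C$. By continuity, the difference persists for all small $w$. ∎

### A.5. Proofs of Corollary 3, Proposition 4 and Corollary 5

*Proof of Corollary 3.* No node is shielded, so Theorem 2 applies to every $C$. Since $M^*=V$, its proof shows that $\pi_\theta=p(\cdot\mid S,W=0)$ almost surely, in every model with the given $P$. Thus the law of the random density $\pi_\theta$ is identified. The normalisation at $0$ makes $\theta$ and the $\phi_{ij}$ functions of $\pi_\theta$. Proposition 6 identifies $\phi_0$. ∎

*Proof of Proposition 4.* Use (9) with $v=b$, and let $Y$ be an independent fair coin. Since $a-b$ is a bridge,
$$
\kappa_u(x_B\mid x_a)=\kappa_u(x_b\mid x_a)\,\kappa(x_{B\setminus b}\mid x_b),
$$
where the last factor does not depend on $u$. Hence $\bar\pi=(\pi_0+\pi_1)/2$ also has the pairwise form (1). The model with constant $U$, density $\bar\pi$ and the same $\phi_0$ has the same $P$.

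At $W=0$, the law of $X_a$ under $\mathrm{do}(x_b)$ is, in both models, a mixture of the two densities
$$
\pi_u(x_a\mid x_b)\propto\rho^a(x_a)\,e^{\phi_{ab}(x_a,x_b)}/n_u(x_a).
$$
The weights are equal in the first model and proportional to $\pi_u^b(x_b)$ in the second. They differ for some $x_b$, because $\pi_0^b\ne\pi_1^b$.

The two densities are distinct. Otherwise $n_0=n_1$, where
$$
n_u(x_a)=\int e^{\phi_{ab}(x_a,x_b)}\,\kappa_u(x_b\mid0)\,dx_b .
$$
Richness would then give $\kappa_0(x_b\mid0)=\kappa_1(x_b\mid0)$, contrary to the construction. So the interventional laws differ at $w=0$, and by continuity for all small $w$. ∎

*Proof of Corollary 5.* Replace $U$ by the pair $(\theta,g(\cdot\mid\cdot,U))$. By the Arzelà–Ascoli theorem, this pair and the interactions range over compact metric spaces. With the weak topology on the law of $U$, the class $\mathcal K_L$ is compact. Both $P$ and $P^{\mathrm{do}(x_C)}$ depend continuously on the model.

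Almost surely the empirical laws converge to $P$, and hence so do the fitted observational laws. Every limit point of the fitted models therefore has observational distribution $P$. By Theorem 2, it has the true $P^{\mathrm{do}(x_C)}$ for every $x_C$. ∎
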